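# Lower Bounds for the Goemans-Williamson Scheme for Prize-Collecting Steiner Trees: P-Completeness on Trees and a Quasi-Polynomial Reduction to Binary Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegde, Indyk, and Schmidt compute the exact output of the unrooted Goemans-Williamson (GW) scheme for the Prize-Collecting Steiner Tree Problem in $O(dm\log n)$ time, where $d$ is the precision of the input in bits. We study how far this can be improved.

We prove that computing this output is P-complete on trees of depth two, when weights are written in binary. We then show that the difficulty persists at one bit of precision. Evaluating any Boolean circuit with $s$ gates reduces, in space $O(\log^2 s)$, to running the scheme on a grid with $2^{O(\log^2 s)}$ nodes, unit edge costs, and prizes in $\{0,1\}$. Hence the scheme has no exact NC implementation even on black-and-white images, unless all of P can be decided in polylogarithmic space.

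We also give two unconditional bounds. The $O(dm)$ bound on edge events is tight for $d=O(n)$, and no online edge splitting rule improves it in the worst case. With real weights, every algebraic computation tree that finds the last active cluster has depth $\Omega(n\log n)$, even on stars.

## 1 Introduction

In the *prize-collecting Steiner tree problem* (PCST), the edges of a graph have costs and its nodes have prizes. We choose a tree, pay for its edges, and lose the prizes outside it. The problem is NP-hard, and the primal-dual scheme of Goemans and Williamson [GW95] approximates it within a factor of 2. The unrooted form of the scheme is studied in [JMP00, FFFdP10].

Hegde, Indyk, and Schmidt [HIS14] reproduce the output of the unrooted scheme in $O(dm\log n)$ time on graphs with $n$ nodes, $m$ edges, and $d$-bit weights. Their motivating inputs are images: grids in which all edges have the same cost and the prizes are pixel intensities. They also prove that one extra bit of precision represents every merge and deactivation time. On an image of constant precision, the scheme is therefore a discrete process in which regions of a grid expand simultaneously. It is natural to hope that such a process can be run in polylogarithmic parallel time.

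Our main results rule this out under standard complexity assumptions. Theorem 1 shows that trees of depth two with $d=2h+O(\log s)$ bits can evaluate arbitrary circuits of size $s$ and depth $h$, so the scheme is P-complete. Theorem 2 removes the need for precision, at the price of a quasi-polynomial reduction: unit-cost grids with 0/1 prizes can also evaluate arbitrary circuits. In both cases, any single node of the output tree reveals the value of the circuit, regardless of tie-breaking and pruning.

We then turn to the two factors in the sequential bound. The experiments of [HIS14] average fewer than three events per edge, against a guarantee of $O(d)$. Theorem 3 gives instances with $\Omega(d)$ events per edge, both for their splitting rule and for any other online rule. Theorem 4 shows that a factor of $\log n$ is necessary on stars in the algebraic model. These are separate bounds, and we do not claim their product.

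All our results concern the exact GW process. They do not exclude faster ways of obtaining some other 2-approximation. We also leave open whether the image case is P-complete under polynomial-size reductions.

Section 2 reviews the scheme and earlier work. Section 3 describes our instances, and Section 4 proves the two hardness theorems. Section 5 contains the sequential bounds.

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with nonnegative costs $c(e)$ and prizes $\pi(v)$. We write $\operatorname{dist}$ for shortest-path distance and $a_+$ for $\max(a,0)$. An instance has *precision* $d$ if its weights are integers below $2^d$.

**Definition 1 (Binary image).** *A binary image is a rectangular grid graph in which every edge has cost 1 and every node has prize 1 (black) or 0 (white).*

In our circuits, each gate $\gamma$ applies a Boolean function $F_\gamma$ to two gates $\alpha_\gamma,\beta_\gamma$. Inputs are gates with constant $F_\gamma$, whose two arguments are chosen arbitrarily. Put

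$$v_0(\gamma)=0,\qquad v_t(\gamma)=F_\gamma\big(v_{t-1}(\alpha_\gamma),\,v_{t-1}(\beta_\gamma)\big).\tag{1}$$

If the circuit has depth at most $h$, counting the input level, then $v_h$ gives the value of every gate. Evaluating a designated output gate is P-complete under logspace reductions [Lad75].

### 2.1 The Goemans-Williamson (GW) algorithm

The growth stage starts with active singleton clusters. Every active cluster $C$ raises its *moat* $y_C$ at unit rate. The *potential* of a node and the *budget* of a cluster are

$$x_v=\sum_{C\ni v}y_C\qquad\text{and}\qquad \pi(C)-\sum_{C'\subseteq C}y_{C'},$$

where the sums include past clusters. A cluster whose budget reaches zero is deactivated. When an edge $e=(u,v)$ between two current clusters satisfies $x_u+x_v=c(e)$, it is *tight*, and the two clusters merge into an active one. Thus the moats crossing an edge never sum to more than its cost.

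Growth stops when one active cluster remains, which we call the *survivor*. A pruning stage then returns the *GW tree*. We use only that this is a nonempty tree inside the survivor.

The following description of the process does not depend on the order of simultaneous events.

**Lemma 1.** *Consider either of two settings.*

*(i) $B=V$, and the endpoints of an edge $e=(u,v)$ touch when $x_u+x_v\ge c(e)$.*

*(ii) All costs are positive, $B$ is the set of nodes with positive prize, and $u,v\in B$ touch when $x_u+x_v\ge\operatorname{dist}(u,v)$.*

*Call the components of the touching relation on $B$ groups. Each node of $B$ starts with budget $\pi(v)$, and budgets add when groups unite. A group with positive budget spends it at unit rate, while all its potentials rise at unit rate. Other groups stand still.*

*In setting (ii), every node of a cluster that meets $B$ lies within distance $x_b$ of some $b\in B$ in that cluster.*

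*Proof.* We first show that the $B$-nodes of a cluster lie in one group. This is immediate in (i).

In (ii), a cluster avoiding $B$ is a singleton of potential zero. We maintain that each node $w$ of any other cluster has a node $b\in B$ in its cluster with
$$x_w+\operatorname{dist}(b,w)\le x_b.$$
Growth preserves this inequality. If a singleton $v\notin B$ is absorbed over $e=(u,v)$, then $x_u=c(e)$, so the node $b$ that serves $u$ also serves $v$. If two clusters meeting $B$ merge over $(u,v)$, adding the inequalities for $u$ and $v$ gives $x_b+x_{b'}\ge\operatorname{dist}(b,b')$. So these clusters belong to one group. This also proves the last assertion.

Define the budget of a group as the total budget of its clusters. If $u,v$ lie in different current clusters, every moat counted in $x_u+x_v$ separates them, and hence crosses a shortest path between them. Therefore $x_u+x_v\le\operatorname{dist}(u,v)$. In particular, a cluster cannot grow while one of its nodes touches a node of another cluster. Whenever time advances, a group with positive budget is thus a single growing cluster. A group with zero budget contains no cluster that can grow. ∎

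### 2.2 Fast and parallel variants of the GW algorithm

Exact implementations include the $O(n\sqrt m\log n)$ algorithm of Klein [Kle94] and the $O(n^2)$ algorithm of Gabow and Pettie [GP02]. Eisenstat, Klein, and Mathieu give an $O(n\log n)$ bound for planar graphs [EKM12]. Cole, Hariharan, Lewenstein, and Porat [CHLP01] introduced dynamic edge splitting, which takes nearly linear time with a small loss in the approximation ratio. The algorithm of [HIS14] makes the splitting adaptive and exact.

A distributed primal-dual algorithm for PCST appears in [SKP17]. The framework of [CML25] gives $(2+\varepsilon)$-approximations for constrained forest problems in several models of computation. P-completeness has long been used to explain why particular heuristics resist parallelization, for example for the traveling salesman problem [KLS89]. We know of no published result of this kind for the prize-collecting growth stage.

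The encoding of circuits in Theorem 2 is not new. It combines the sum-check protocol [LFKN92] with layer-by-layer arithmetization and restriction to lines, as in Goldwasser, Kalai, and Rothblum [GKR08]; see also Fortnow and Lund [FL93]. Kalai, Raz, and Regev [KRR16] used ideas from delegation to study the space complexity of linear programming. Simulating an AND gate by an average goes back at least to [PT87]. Our contribution is to make moats carry out such a computation exactly.

## 3 Construction

### 3.1 Overview

Our instances have one main group, which repeatedly runs out of budget and is restarted by nodes that reach it from outside. A node that arrives early has more budget left, so it makes the main group grow for longer. In this way the group reads the potential at the point of contact. Potential differences inside a group never change, and they serve as write-once memory.

There are two obstacles. First, every read raises all potentials in the group by an amount that the reduction does not know. We therefore follow each step with a complementary one, so that the total rise is a known constant.

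Second, an ordinary Boolean gate shrinks the gap between true and false by a constant factor. This costs a constant number of bits per layer, whereas an image supplies only $O(\log n)$ bits even when its pixels pool their prizes. We avoid the loss by using gates whose inputs form a word of an error-correcting code. A wrong guess for such a word is wrong in almost every position, and the gap then barely shrinks.

### 3.2 Detailed description

**Programs.** A *program* is a sequence of instructions acting on an accumulator $X$ and on write-once cells. Cell $u$ holds a number $S(u)$. Initially $X=0$, and there is one cell $r$, with $S(r)=0$. There are three instructions.

- ADD$((u_1,b_1),\dots,(u_k,b_k))$. Each *probe* $(u_i,b_i)$ consists of an existing cell and an integer $b_i\ge0$. Its *lead* is $g_i=X-S(u_i)+b_i$. With $g=\max_i g_i$, the instruction increases $X$ by
$$f=\tfrac12\sum_{i=1}^k(g+g_i)_+ .\tag{2}$$
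An ADD with an empty list is omitted.
- STORE, allowed when $X\ge0$. It doubles $X$ and then creates a cell holding $X$. We regard it as having the single probe $(r,0)$, for which (2) gives $f=X$.
- SUB$(\kappa)$ decreases $X$ by a fixed integer $\kappa\ge0$.

The *size* of a program is its number of instructions plus its number of probes. An integer $M$ *bounds* the program if the total of all increases, the total of all SUB constants, and every $b_i$ are at most $M$.

A cell *records* a statement *with weight* $W$ if it holds $0$ when the statement is true and $W$ when it is false. A program *decides* a statement if it reaches a state in which $X=0$ and a cell $o$ records the statement with weight $W\ge2$, and then ends with
$$\text{ADD}\big((o,W+1),(o,W+1)\big).$$

**The tree of a program.** Consider a deciding program of size $N$ with bound $M$. Call its ADD and STORE instructions *rounds*, numbered $1,\dots,R$. Let $K_j$ be the sum of the SUB constants before round $j$, with $K_0=0$. Set
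$$T=16MN,\qquad p_j=T+4Mj.$$

The root is the cell $r$. It has prize $p_0$ and counts as created in round 0. For every probe $(u,b)$ of round $j$, where $u$ was created in round $i$, we add a node of prize $p_j$. We join it to $u$ by an edge of cost
$$p_j+p_i+(K_j-K_i)-b.\tag{3}$$
The node of a STORE is identified with the cell it creates. Finally, we join a *rival* node $\rho$ of prize $p_R+2$ to $r$ by an edge of cost $4T$.

All cells other than $r$ are children of $r$, so the tree has depth at most two. It has at most $N+2\le T/4$ nodes. Its prizes lie in $[T,3T/2]$, and its costs lie in $(2T,4T]$.

**The image of a program.** We replace each tree node $v$ by a horizontal *bar* of black pixels, placed in row $\operatorname{dist}(r,v)$. A bar consists of *dashes*. Dash number $j$ occupies the $T$ consecutive columns starting at $j(2T-1)$, so consecutive dashes are at distance $T$.

Number the leaves $0,1,\dots$ in depth-first order. If the subtree of $v$ contains leaves $i,\dots,i'$, the bar of $v$ consists of dashes $4i,4i+1,\dots,4i'$. Let $N_v\le T$ be their number. We extend the last dash to the right by
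$$e_v=2\pi(v)-T-N_v\in[0,2T]$$
pixels. All other pixels of an enclosing square are white. The square has side $O(NT)$.

**Two subroutines.** Fix an integer $q\ge2$. Both subroutines are called with $X=0$.

COUNT receives cells $u_1,\dots,u_q$ recording statements of which an unknown number $J$ are false. It also receives a list $\mathcal U$ of cells recording statements of which exactly $J$ are true. All these cells have weight $W$, a multiple of $2(q^2+1)$. Put $\mu=qW/(q^2+1)$.

1. ADD with a probe $(v,\mu/2)$ for each $v\in\mathcal U$.
2. STORE, creating a cell $w$.
3. ADD with the probe $(w,W)$ and $2q$ copies of each $(u_i,0)$.
4. SUB$((q^2+1)W)$.

SELECT receives an integer $\eta\ge1$, cells $w_\omega$ indexed by a set $\mathcal C$, and a subset $\mathcal A\subseteq\mathcal C$. One cell $w_{\omega^*}$ holds 0, and all the others hold at least $(2q+1)\eta$.

1. ADD with $q$ copies of $(w_\omega,\eta)$ for each $\omega\notin\mathcal A$.
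2. STORE.
3. ADD with $2q$ copies of $(w_\omega,\eta)$ for each $\omega\in\mathcal A$.
4. SUB$(2q\eta)$.

Neither instruction sequence depends on the unknown $J$ or $\omega^*$.

## 4 Analysis

We begin by showing that the growth stage executes the program.

**Lemma 2.** *On the tree of a deciding program, growth stops by time $3T/2$. If the statement is true, the survivor contains $r$ but not $\rho$. Otherwise the survivor is $\{\rho\}$.*

*Proof.* We use Lemma 1(i), and call the group of $r$ the *main group*. For the moment, let growth continue without the stopping rule. We prove by induction that the following hold at time $p_j+M$.

- The main group contains all cells created in rounds $0,\dots,j$.
- Every group containing a node of those rounds has zero budget, and nodes of later rounds are still alone.
- A cell $u$ created in round $i\le j$ has potential $p_i$ plus the total increase of $X$ in rounds $i+1,\dots,j$.

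In analyzing round $j$, we may ignore the edges of later rounds. Indeed, the motion found below keeps $x_u\le p_i+M$ for every cell $u$, where $i$ is its creation round. Up to time $p_j+M$, the potentials on an edge from $u$ to a probe of round $j'>j$ therefore sum to at most $p_j+p_i+2M$. Its cost is at least $p_{j'}+p_i-M$, which is larger. The rival's edge cannot be tight by time $3T/2$, since potentials never exceed the current time.

For $j=0$, the root grows until time $p_0$ and stops. Now let $j\ge1$, and let $X$ be the accumulator at the start of round $j$. By induction, a cell $u$ created in round $i<j$ has
$$x_u=p_i+X-S(u)+K_j-K_i.$$
By (3), if the main group stood still, a growing probe with lead $g'$ would touch it at time $p_j-g'$. Every lead is at most $2M$, so this is after $p_{j-1}+M$. Let $g$ be the largest lead.

- If $g\le0$, no probe arrives with positive budget. The main group does not move, in agreement with (2).
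- If $g>0$, the first probe arrives at time $p_j-g$ with budget $g$. The main group then grows at least until time $p_j$. At time $p_j-g$, a probe with lead $g'$ has slack $g-g'$ on its edge, and this slack closes at rate 2. If $g+g'>0$, the probe arrives at time $p_j-(g+g')/2$ with budget $(g+g')/2$. Otherwise it spends its whole budget alone. The main group thus grows for exactly the time $f$ in (2), stopping at $p_j-g+f\le p_j+M$.

An exhausted ADD probe is a leaf, so absorbing it later changes nothing else. The probe of a STORE has $f=g\ge0$. It joins the main group and grows without interruption until time $p_j$, ending with potential $p_j$. This completes the induction.

In the last round, both leads equal $g$, where $g=W+1\ge3$ if the statement is true and $g=1$ otherwise. Since $f=2g$, the groups containing these probes have positive budget from time 0 until $p_R+g$. The rival has positive budget until $p_R+2$. No other group has positive budget after $p_R$. Growth therefore stops at the earlier of the two times, and the other group survives. ∎

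**Lemma 3.** *On the image of a deciding program, every pixel of the survivor is within distance $3T/2$ of the rival's bar if the statement is false. No pixel of the survivor is within this distance if it is true.*

*Proof.* The bars of a parent and child share a column, so their distance is the cost of the tree edge. The bars of a grandparent and grandchild are more than $4T$ rows apart. Nodes with disjoint subtrees have bars at least
$$4(2T-1)-(3T-1)>3T$$
columns apart. Up to time $3T/2$, only bars of adjacent tree nodes can therefore touch. Different bars cannot touch by time $T/2$.

Apply Lemma 1(ii). A dash of $w\ge T$ pixels becomes a group at time $1/2$, with budget $w/2$. At time $T/2$ its budget is $(w-T+1)/2>0$, and it touches the neighboring dashes. At that moment the bar of $v$ becomes one group, with all potentials equal to $T/2$ and budget
$$(N_v+e_v)/2=\pi(v)-T/2.$$
This is exactly the state of $v$ in the tree. From then on the two processes follow the same rules, so Lemma 2 determines which bars survive.

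By Lemma 1, each pixel of the survivor is within $3T/2$ of a surviving bar. The rival's bar is more than $3T$ from every other bar, and the claim follows. ∎

Next we verify the subroutines.

**Lemma 4.** *Both subroutines end with $X=0$. COUNT creates a cell holding $\mu J$. SELECT creates a cell recording the statement $\omega^*\in\mathcal A$ with weight $2q\eta$.*

*Proof.* We use the following consequence of (2). Suppose that $X=0$, all probes have the same $b>0$, and every probed cell holds either 0 or at least $2b$. Then the increase is $b$ times the number of probes whose cell holds 0.

In COUNT, step 1 accordingly gives $X=\mu J/2$, and step 2 gives $X=S(w)=\mu J$. In step 3, the probe of $w$ has lead $W$. The other leads are $\mu J-S(u_i)$, and they lie in $[-W,W]$ because $\mu q\le W$. No term of (2) is truncated. Since $\sum_iS(u_i)=WJ$, the accumulator becomes
$$\mu J+W+q\sum_{i=1}^q\big(W+\mu J-S(u_i)\big)=(q^2+1)W+J\big((q^2+1)\mu-qW\big).$$
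The last term vanishes by the choice of $\mu$, and step 4 restores $X=0$.

In SELECT, suppose first that $\omega^*\in\mathcal A$. Step 1 adds nothing, step 2 stores 0, and step 3 adds $2q\eta$. If instead $\omega^*\notin\mathcal A$, step 1 adds $q\eta$ and step 2 stores $2q\eta$. Every lead in step 3 is then at most $2q\eta-(2q+1)\eta+\eta=0$, so nothing is added. In both cases step 4 restores $X=0$. ∎

Together, the subroutines evaluate gates whose inputs are codewords.

**Definition 2 (Coded circuit).** *A $(q,D)$-coded circuit over an alphabet $\Sigma$ has variables in layers $0,\dots,L$. The values in layer 0 are given. Every other variable $Y$ comes with a list $Z_1,\dots,Z_q$ of variables from the preceding layer, a set $\mathcal C_Y\subseteq\Sigma^q$, and a map $\varphi_Y:\mathcal C_Y\to\Sigma$. Distinct words of $\mathcal C_Y$ agree in at most $D$ positions. We require $(Z_1,\dots,Z_q)\in\mathcal C_Y$, and set $Y=\varphi_Y(Z_1,\dots,Z_q)$.*

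The *size* of a coded circuit is the length of its description, with all sets and maps listed explicitly.

**Lemma 5.** *Suppose we are given a $(q,D)$-coded circuit of size $N$, a variable $Y^*$, a symbol $\sigma^*$, and positive multiples $W_0,\dots,W_L$ of $Q=2q(q^2+1)$ satisfying*
$$W_\ell\le\Big(1-\frac{D+1}{q}\Big)W_{\ell-1}\qquad(1\le\ell\le L).\tag{4}$$
*In logarithmic space we can construct a program of size $N^{O(1)}$ that decides whether $Y^*=\sigma^*$, together with a bound $M\le N^{O(1)}W_0$.*

*Proof.* For every variable $Y$ in layer $\ell$ and every $\sigma\in\Sigma$, we create a cell $[Y=\sigma]$ recording this equality with weight $W_\ell$.

In layer 0, true statements use the cell $r$. False statements use one cell holding $W_0$, created by ADD$((r,W_0/2))$, STORE, SUB$(W_0)$.

Now let $Y$ be in layer $\ell\ge1$, and put $W=W_{\ell-1}$. For each $\omega\in\mathcal C_Y$, call COUNT with $u_i=[Z_i=\omega_i]$. The list $\mathcal U$ has an entry $[Z_i=\sigma]$ for each $i$ and each $\sigma\ne\omega_i$. Every position at which $\omega$ is wrong contributes one false statement to the first list and one true statement to the second, as COUNT requires.

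The resulting cell $w_\omega$ holds 0 for the true word. For any other word it holds at least
$$(q-D)\frac{qW}{q^2+1}\ \ge\ \Big(1-\frac Dq-\frac1{q^2}\Big)W\ \ge\ \Big(1-\frac Dq-\frac1{2q}\Big)W\ \ge\ \Big(1+\frac1{2q}\Big)W_\ell,$$
using $q\ge2$ and (4). We may therefore call SELECT with $\eta=W_\ell/(2q)$ and $\mathcal A=\varphi_Y^{-1}(\sigma)$. This creates $[Y=\sigma]$. We finish with the deciding instruction for $o=[Y^*=\sigma^*]$.

Just before that instruction $X=0$, so the increases until then total the sum of the SUB constants. We can take $M$ to be this sum plus $2W_0+2$. The instructions are produced by nested loops over the given description, using only elementary integer arithmetic. No variable outside layer 0 is evaluated. Hence the construction takes logarithmic space. ∎

A repetition code already gives P-completeness.

**Theorem 1.** *Given a circuit with $s$ gates and a bound $h\le s$ on its depth, we can construct in logarithmic space a tree of depth at most two, with $s^{O(1)}$ nodes and precision $2h+O(\log s)$, such that any node of the GW tree determines the circuit's output. Deciding whether a given node belongs to the survivor is P-complete on trees of depth two, for any fixed polynomial-time tie-breaking rule.*

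*Proof.* Use the variables $v_t(\gamma)$ of (1), for $0\le t\le h$. List each of the two inputs of a gate twice, and take the code $\{(a,a,b,b):a,b\in\{0,1\}\}$. This is a $(4,2)$-coded circuit. The weights $W_\ell=136\cdot4^{h-\ell}$ satisfy the conditions of Lemma 5.

The tree of the resulting program has $s^{O(1)}$ nodes and integer weights at most $4^hs^{O(1)}$. Its prizes and the costs (3) are computable in logarithmic space. By Lemma 2, the GW tree is $\{\rho\}$ if the circuit outputs 0, and avoids $\rho$ otherwise. Taking $h=s$ gives P-hardness. Running the growth stage gives membership in P. ∎

For images we need much smaller weights. Reed-Solomon codes allow the weights in (4) to decrease arithmetically.

**Theorem 2.** *Given a circuit with $s$ gates, we can construct in space $O(\log^2s)$ a binary image with $2^{O(\log^2s)}$ pixels and a set $U$ of its pixels with the following property. The GW tree lies inside $U$ if the circuit outputs 0, and is disjoint from $U$ if it outputs 1.*

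*Proof.* Let $k=\max(2,\lceil\log_2s\rceil)$ and $L=s(2k+1)$. Choose a prime $q$ between $(k+1)(L+1)$ and twice that number. Label the gates by distinct points of $\{0,1\}^k$.

Let $\chi_\gamma$ be the multilinear polynomial over $\mathbb F_q$ that equals 1 at $\gamma$ and 0 at every other Boolean point. Extend each $F_\gamma$ to a multilinear polynomial in two variables. For $z,a,b\in\mathbb F_q^k$, define
$$V_t(z)=\sum_\gamma\chi_\gamma(z)\,v_t(\gamma),$$
$$G_t(z,a,b)=\sum_\gamma\chi_\gamma(z)\,\chi_{\alpha_\gamma}(a)\,\chi_{\beta_\gamma}(b)\,F_\gamma\big(V_{t-1}(a),V_{t-1}(b)\big).$$
For $0\le j\le2k$ and $w\in\mathbb F_q^j$, put
$$H_{t,j}(z,w)=\sum_{w'\in\{0,1\}^{2k-j}}G_t(z,w,w'),$$
where $(w,w')$ is read as the pair $(a,b)$. Then $H_{t,2k}=G_t$, and (1) gives $H_{t,0}=V_t$.

We arrange these values into a coded circuit over $\Sigma=\mathbb F_q$. Layer 0 contains the values $V_0(z)=0$. For each $t=1,\dots,s$, the next $2k+1$ layers contain all values of $H_{t,2k},H_{t,2k-1},\dots,H_{t,0}$, in this order.

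Every variable uses the code consisting of the tables $(P(\lambda))_{\lambda\in\mathbb F_q}$ of polynomials of degree at most $k$. Distinct words agree in at most $D=k$ positions. The inputs and maps are as follows.

- The inputs of $H_{t,2k}(z,a,b)$ are the values $V_{t-1}(a+\lambda(b-a))$. They form a polynomial $P(\lambda)$ of degree at most $k$. The variable is obtained by substituting $P(0)$ and $P(1)$ for $V_{t-1}(a)$ and $V_{t-1}(b)$ in the definition of $G_t$.
- For $j<2k$, the inputs of $H_{t,j}(z,w)$ are the values $H_{t,j+1}(z,w,\lambda)$. They form a polynomial $P(\lambda)$ of degree at most 2, since $G_t$ has degree at most 2 in each coordinate of $(a,b)$. The variable equals $P(0)+P(1)$.

This coded circuit has size $q^{O(k)}=2^{O(\log^2s)}$. Its description can be generated in space $O(k\log q)=O(\log^2s)$, because the maps depend only on the wiring and the gate functions. The circuit's output is the value of $V_s$ at the label of the output gate.

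Take $W_\ell=Q(L+1-\ell)$. For $\ell\ge1$,
$$\frac{W_\ell}{W_{\ell-1}}\le1-\frac1{L+1}\le1-\frac{k+1}{q},$$
so (4) holds. Since $W_0=s^{O(1)}$, Lemma 5 gives a program whose size and bound are both $2^{O(\log^2s)}$. Its image has $2^{O(\log^2s)}$ pixels and can be generated in space $O(\log^2s)$.

Let $U$ consist of the pixels within distance $3T/2$ of the rival's bar. Lemma 3 completes the proof. ∎

**Corollary 1.** *Consider the task of finding one node of the GW tree of an $n$-pixel binary image.*

*(a) If it can be done in NC, or in polylogarithmic space, then every problem in P can be decided in polylogarithmic space.*

*(b) If it can be done in space $2^{o(\sqrt{\log n})}$, or by logspace-uniform bounded fan-in circuits of polynomial size and that depth, then $\mathrm P\subseteq\mathrm{DSPACE}(n^\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* Circuits of this kind with depth $\Delta$ can be evaluated in space $O(\Delta+\log n)$ [Bor77], so it suffices to consider space. Run the assumed algorithm on the image of Theorem 2, recomputing each input bit when it is needed. Then test whether the returned pixel lies in $U$.

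Since $\log n=O(\log^2s)$, this evaluates circuits of size $s$ in space $\log^{O(1)}s$ in case (a), and $s^{o(1)}$ in case (b). Circuit evaluation is P-complete, and both claims follow. ∎

## 5 Sequential lower bounds

Restarting a single group also yields lower bounds for the two factors $d$ and $\log n$.

### 5.1 The number of edge events

An edge splitting algorithm maintains *event values* $\mu_u+\mu_v=c(e)$ for each edge $e=(u,v)$ between different clusters. The *allowances* $\mu_u-x_u$ and $\mu_v-x_v$ must remain nonnegative. A *re-split* changes the event values.

In the algorithm PCSTFast of [HIS14], each re-split is performed at an edge event. A split either makes the two allowances equal or gives an inactive endpoint allowance zero.

Call a rule *online* if its event values for $e$ at time $t$ depend only on the graph, the costs, the potentials up to time $t$, the prizes in the current groups of the two endpoints, and random bits. Such a rule may use the scheduled deactivation times of both endpoints. Some restriction is necessary, since a rule that first computes the entire execution never needs to re-split.

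**Theorem 3.** *Let $a\ge1$ and $b\ge R\ge2$. There is a family of instances with $n=a+b+R$ nodes, $m\le3ab$ edges, and precision $d=2R+4$ with the following properties. PCSTFast processes at least $\lfloor R/2\rfloor ab$ edge events on one of them. Every online rule makes at least $Rab/2$ re-splits in expectation on one of them. Both bounds are $\Omega(dm)$.*

*Proof.* Put $C=4^{R+1}$ and $\sigma_j=2\cdot4^{R+1-j}$ for $1\le j\le R+1$. The *hub* is a path of $a$ nodes with zero costs and zero prizes. It forms one group, whose common potential we denote by $x(t)$.

There are $b$ *outer nodes* of prize $2C$. Each is joined to every hub node by an edge of cost $C$. For $j=1,\dots,R$, a node $z_j$ is joined to the first hub node by an edge of cost $C-\sigma_j$.

Fix bits $\beta_1,\dots,\beta_R$. Let $t_j$ be the time at which $t+x(t)=C-\sigma_j$, and set
$$\pi(z_j)=t_j+\tfrac38\sigma_j\beta_j.$$
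This definition is inductive, starting from $t_1=C-\sigma_1$. Node $z_j$ reaches the hub at time $t_j$ with budget $3\sigma_j\beta_j/8$. Call $[t_j,t_{j+1})$ *phase* $j$. Since $\sigma_j-\sigma_{j+1}=3\sigma_j/4$, there are two cases.

- If $\beta_j=1$, the hub and each outer node grow by $3\sigma_j/8$ during the phase. The hub's budget runs out at its end.
- If $\beta_j=0$, the hub stands still and each outer node grows by $3\sigma_j/4$.

Thus $t_j$ depends only on $\beta_1,\dots,\beta_{j-1}$. All weights are integers at most $2C<2^d$. The outer nodes remain active singletons through the last phase, so growth does not stop earlier.

Fix one of the $ab$ outer edges. At the start of phase $j$, before any event at time $t_j$, its allowances sum to $\sigma_j$.

For PCSTFast, choose alternating bits. A split that gives the hub allowance zero cannot last through a phase with $\beta_j=1$. After an equal split, the outer node's allowance is always at most the hub's, because the outer node never stops growing. It is therefore at most $\sigma_j/2$ at the start of phase $j$, and the split cannot last through a phase with $\beta_j=0$. Every two consecutive phases thus contain an event on the edge.

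For an online rule, choose the bits independently and uniformly. The allowances at the start of phase $j$ are independent of $\beta_j$. Either the hub's allowance is below $3\sigma_j/8$, or the outer node's allowance is at most $5\sigma_j/8<3\sigma_j/4$. At least one value of $\beta_j$ forces a re-split during the phase. Summing over phases and edges gives expectation at least $Rab/2$, so some fixed choice of bits attains this bound. ∎

For $a=1$ these graphs are stars. For $a=b=R$, PCSTFast processes $\Omega(n^3)$ events on inputs of precision $O(n)$.

### 5.2 The logarithmic factor

An *algebraic computation tree* performs the operations $+,-,\times,/$ on real numbers and branches on signs. Lower bounds of order $n\log n$ are known for reporting the order of events in other growth processes [ABC+17]. For the GW scheme, even one bit of the output has this cost. The final step of the proof is a standard count of boundary hyperplanes.

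**Theorem 4.** *Every algebraic computation tree that decides whether the center of an $n$-node star with real weights belongs to the survivor has depth $\Omega(n\log n)$.*

*Proof.* Let $k=n-3$. The star has $k$ ordinary leaves and two special leaves $z,\rho$. For each ranking of the ordinary leaves, consider the following weights.

| Node | Prize | Cost of its edge |
|---|---|---|
| center | $1$ | |
| leaf of rank $j$ | $4j$ | $5j-1$ |
| $z$ | $4k+8$ | $5k+5$ |
| $\rho$ | $4k+4$ | $20k+20$ |

The leaf of rank $j$ finds the center inactive with potential $j$. It arrives at time $4j-1$ and keeps the center growing until time $4j$. These events keep their order under small changes of the weights.

Write $\pi_j,c_j$ for the perturbed weights of that leaf, and $\xi_j$ for the center's potential when its budget runs out. Let $\xi_0$ be the center's prize. The leaf arrives at time $c_j-\xi_{j-1}$, so $\xi_j=2\xi_{j-1}+\pi_j-c_j$. Hence
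$$\xi_k=2^k\xi_0+\sum_{j=1}^k2^{k-j}(\pi_j-c_j).$$

Growth stops at time $\pi(\rho)$, and the cluster of $z$ survives. Let $c_z$ be the cost of the edge to $z$. The survivor contains the center if $\pi(\rho)+\xi_k-c_z>0$, and does not if this expression is negative. The expression vanishes at the tabulated point. Each ranking therefore gives a hyperplane with a relatively open piece across which the answer changes. The coefficients $2^{k-j}$ make these $k!$ hyperplanes distinct.

In a computation tree of depth $h$, each value is a quotient of polynomials of degree at most $2^h$. Consider all nonzero polynomials arising in this way. Each of our hyperplanes must lie in the zero set of one of them. Otherwise we could choose a point of its open piece at which none vanishes. A whole neighborhood of that point would then follow the same path and receive the same answer.

The tree has at most $3^{h+1}$ nodes, and a nonzero polynomial of degree at most $2^h$ vanishes on at most $2^h$ hyperplanes. Thus $6^{h+1}\ge k!$, which gives $h=\Omega(n\log n)$. ∎
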